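\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\tr}{\operatorname{Tr}}

\title{Learned Pooling Leads to U-Shaped Test Risk in Depth: An Exact Curve for Trained Linear and Identity-Initialized Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In experiments, interpolating convolutional networks first improve and then deteriorate as they get deeper. The explanation offered for this uses tangent kernels, in which the filters never move. We prove the phenomenon for finite-width networks with all layers trained, and we find the risk curve in closed form. We consider $n$ images with $p\gg n$ pixels, noisy linear labels, $r\times r$ filters, circular padding and a flattening readout, in two settings. The first is gradient flow on a ReLU network whose layers start at a multiple of the identity and whose readout starts at zero. Here the inputs are positive, stationary and concentrated, the labels have nonzero mean, and $n\log n\ll p\ll n^3$; we show that the ReLUs stay active, so the network acts linearly. The second is minimum weight norm interpolation by a linear network of arbitrary widths, with isotropic Gaussian inputs and a low-frequency target. In both settings, training builds average pooling into the filters. For a smooth target of energy $\cS$ and noise variance $\sigma^2$, the excess risk converges to
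\[
\frac{t}{1-e^{-t}}\left(\sigma^2+\cS e^{-2t}\right)-\sigma^2
\qquad\text{when}\qquad \frac{\pi(r^2-1)}{3}\,\frac np\,N\to t\in(0,\infty).
\]
The effective depth $N$ is proportional to the depth for plain networks, and logarithmic in it for residual networks trained by gradient flow. The curve is U-shaped exactly when $0<\sigma^2<3\cS$.
\end{abstract}

\section{Introduction}

A model that fits noisy labels exactly can still predict well, and giving it more parameters often helps \cite{Belkin,Nakkiran}. For linear regression this is understood in detail \cite{Bartlett,Hastie}. The extra parameters in those results are extra features, which corresponds to making a network wider.

Depth behaves differently. Nichani, Radhakrishnan and Uhler \cite{NRU} trained convolutional networks (CNNs) to interpolation and found that the test risk is U-shaped: it falls up to a critical depth and rises afterwards. To explain this, they showed that the linear convolutional neural tangent kernel (CNTK) is a depth-dependent feature map, and they studied which feature maps minimize the bias and the variance. They did not prove a U shape for a network, and they asked for a closed form for the bias and variance. Their model also omits an ingredient of their finite-width experiments, namely that the filters are learned. With circular padding and flattening, their linear kernel is the same at every depth.

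In this paper we show that training alone produces the U shape, in exactly that architecture. Among filters of a given norm, the averaging filter amplifies smooth signals the most, so training adds an averaging component to every layer. Over many layers these components compose to a heat kernel. Some diffusion lets the readout concentrate on the low frequencies that carry the signal. Too much leaves only about $n$ usable frequencies for $n$ labels, which returns the network to the interpolation threshold.

Our contributions, all for noisy linear labels and $p/n\to\infty$, are the following.
\begin{enumerate}
\item We solve gradient flow on all layers of a deep ReLU CNN from identity initialization, for positive inputs and labels of nonzero mean (Theorem~\ref{thm:flow}). We determine the learned filters and the limiting bias and variance. The result includes residual networks with zero-initialized branches.
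\item For isotropic Gaussian inputs and low-frequency targets, we show that the same curve gives the risk of every minimum norm interpolating linear CNN (Theorem~\ref{thm:norm}). This holds for all widths and all depths, and involves no initialization.
\item We prove that the curve is strictly convex for targets carried by the lowest $n/2$ frequencies, and we determine exactly when it is U-shaped (Theorem~\ref{thm:shape}). For minimum norm networks and a smooth target with high signal-to-noise ratio, the optimal depth is about $\frac{3}{2\pi(r^2-1)}\frac pn\log(\cS/\sigma^2)$.
\end{enumerate}

\section{Related Work}

\noindent\textbf{Depth in Kernel Limits.} The CNTK was computed in \cite{Arora}, its large-depth limit was studied in \cite{Xiao18,Xiao20,Hayou}, and its spectrum was bounded in \cite{Geifman}. Spectral evidence for an optimal depth in fully connected kernels appears in \cite{Yang}, and \cite{Matveev} examines empirically how deep CNNs depart from the kernel regime. The depth dependence in our theorems comes entirely from the motion of the filters.\\

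\noindent\textbf{Trained Networks.} Deep linear CNNs with full-size filters favor sparse Fourier spectra \cite{Gunasekar}. The weight norm induced by small filters is studied in \cite{Jagadeesan,Dai}, and convergence of gradient flow in \cite{Diederen}. Closest in spirit is \cite{Wen}, which argues that very deep CNNs of small norm keep few frequencies and have positive pre-activations in most layers. These works do not compute a risk curve. For fully connected linear networks, \cite{Chatterji} finds that the variance under gradient flow does not change with depth, and \cite{Li} analyzes depth in a Bayesian model. To our knowledge, a U-shaped risk in depth has not previously been established for CNNs with trained filters.\\

\noindent\textbf{Ridgeless Regression.} The risk under a fixed feature map is known through deterministic equivalents \cite{Hastie,Wu,Louart,Cheng}. Our Proposition~\ref{prop:heat} is an instance of that theory, proved here because our spectrum and aspect ratio are degenerate. Fast spectral decay is linked to catastrophic overfitting in \cite{Mallinar}. An analogy between such formulas and a Fermi gas appears in \cite{Simon}, and our closed form is its two-dimensional case. The new part of our work is to identify the feature map that training selects.

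\section{The Role of Depth in Trained Convolutional Networks}

We first fix the model and define the limiting curve. We then show that it arises from two training rules, and finally describe its shape. All proofs are in Appendix~\ref{app}.

\subsection{Networks, Data and the Risk Curve}

An image is a vector $x\in\mathbb R^p$ indexed by the $\sqrt p\times\sqrt p$ discrete torus, with $\sqrt p$ even. Fix an odd $r\ge3$, let $\mathcal K=\{k\in\mathbb Z^2:\|k\|_\infty\le(r-1)/2\}$, and let $B_k$ be the cyclic shift by $k$. A network of depth $D$ with widths $C_0=1,C_1,\dots,C_D$ computes $x^{(0)}_1=x$ and
\begin{equation}\label{eq:net}
x^{(d)}_j=\phi\Big(\sum_{i=1}^{C_{d-1}}\sum_{k\in\mathcal K}\theta^d_{ij;k}B_kx_i^{(d-1)}\Big),\qquad f(x)=\sum_{j=1}^{C_D}w_j^Tx_j^{(D)},
\end{equation}
where $\phi$ is the ReLU or the identity. This is the flattening network of \cite{NRU} without its normalizing constants.

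We observe $n$ independent copies of $(x,y)$, where $y=x^T\beta+\varepsilon$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$. The excess risk given the training set is $\cR(f)=\E_x(f(x)-x^T\beta)^2$. We let $n\to\infty$ and $p/n\to\infty$, with $\sigma$ fixed and $\|\beta\|$ bounded.

Write $\hat\beta(\omega)$ for the unitary Fourier transform of $\beta$, with $\omega\in\frac{2\pi}{\sqrt p}\mathbb Z^2\cap(-\pi,\pi]^2$. We assume that the covariance $\Sigma$ of $x$ is translation invariant, with eigenvalues $\hat\Sigma(\omega)$ given by a fixed continuous function with $\hat\Sigma(0)>0$. Put $E(\omega)=p|\omega|^2/(4\pi n)$, so that about $En$ frequencies satisfy $E(\omega)\le E$. We assume that
\[
\sum_\omega\hat\Sigma(\omega)|\hat\beta(\omega)|^2\,\delta_{E(\omega)}\ \longrightarrow\ \mu\ne0\qquad\text{weakly on }[0,\infty].
\]
We call the target \emph{smooth} if $\mu=\cS\delta_0$. An example is $p^{-1/2}$ times the samples of a fixed smooth periodic function of mean zero, plus a constant vector that sets the mean label. For $0<t<\infty$ define
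\begin{equation}\label{eq:curve}
\cR_\mu(t)=\underbrace{\frac{t}{1-e^{-t}}\int\frac{d\mu(E)}{\big(1+(e^t-1)e^{-tE}\big)^2}}_{\text{bias}}
\ +\ \underbrace{\sigma^2\Big(\frac{t}{1-e^{-t}}-1\Big)}_{\text{variance}},
\end{equation}
and set $\cR_\mu(0)=\mu([0,\infty])$. For a smooth target this is the formula in the abstract.

\subsection{Gradient Flow from the Identity}

Let $\phi$ be the ReLU and let $C_1=\dots=C_D$ be arbitrary. Fix a unit vector $v\in\mathbb R^{C_1}$ with positive entries and a gain $\alpha\in(0,1]$. We initialize
\[
\theta^1_{1j;k}=\alpha v_j\mathbf 1\{k=0\},\qquad \theta^d_{ij;k}=\alpha\mathbf 1\{i=j,\ k=0\}\ \ (d\ge2),\qquad w_j=0,
\]
and train all weights by gradient flow on $\frac1{2n}\sum_i(y_i-f(x_i))^2$. This is a special case of the delta-orthogonal scheme of \cite{Xiao18}. For $\alpha=1$, layers $2,\dots,D$ are residual blocks $x\mapsto\phi(x+\theta*x)$ with zero-initialized branches, as in \cite{Fixup}.

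We use the following model of uncentered images.
\begin{itemize}
\item[(A)] The input is $x=\Psi(g)$, where $g$ is a standard Gaussian vector and the Lipschitz constant of $\Psi$ is bounded in $n$. The pixels are positive, with a fixed mean $m$. The law of $x$ is invariant under translations and under the reflection $j\mapsto-j$ of the torus. The mean label $\E y=y_0\ne0$ is fixed.
\end{itemize}
Independent pixels that are uniform on $(0,1)$ are an example, and correlated pixels are allowed.

\begin{theorem}\label{thm:flow}
Assume (A) and $n\log n\ll p\ll n^3$. Let the depth, the width, $v$ and $\alpha$ depend on $n$ in any way such that
\[
N:=(1-\alpha)D+\tfrac12\log D\qquad\text{satisfies}\qquad\frac{\pi(r^2-1)}{3}\,\frac np\,N\to t\in(0,\infty).
\]
With probability tending to one, every ReLU stays active on every positive input, and the flow converges to an interpolating network $f$. Moreover, $\cR(f)\to\cR_\mu(t)$ in probability. Along the channel direction $v$, every layer of $f$ has the filter
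\[
\theta_k=\alpha\mathbf 1\{k=0\}+(1+o_P(1))\frac{N}{r^2D}.
\]
\end{theorem}

\noindent\textbf{Remarks.} The tangent kernel at initialization is $\alpha^{2D}x^Tx'$. Regression with it gives the same predictor at every depth. By Lemma~\ref{lem:conc} this predictor has norm $O(\sqrt{n/p})$, so its risk is at least $\cR_\mu(0)-o(1)$. Any improvement on this value is due to the learned filters.

The proof has two phases. While fitting the mean label, the flow writes average pooling into every layer. It then fits the remaining variation with a nearly fixed filter shape. The delicate point is that small asymmetries of the filters, added over all layers, could translate the features by as much as their own width during the second phase. We express this translation as an area integral and show that it vanishes.

\subsection{Interpolation with Minimum Weight Norm}

The curve \eqref{eq:curve} does not depend on identity initialization or on uncentered data. Let $\phi$ be the identity, and consider the interpolating networks that minimize the sum of all squared weights. These describe training with vanishing weight decay to a global optimum.

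\begin{theorem}\label{thm:norm}
Let $x\sim\mathcal N(0,I_p)$, $\sigma>0$ and $\mu(\{\infty\})=0$. Let the widths be arbitrary, and suppose that
\[
\frac{\pi(r^2-1)}{3}\,\frac np\,D\to t\in[0,\infty].
\]
Then $\cR(f)\to\cR_\mu(t)$ in probability, uniformly over all minimum norm interpolating linear networks $f$. Here $\cR_\mu(\infty)=\infty$.
\end{theorem}

Every sequence of depths has a subsequence to which Theorem~\ref{thm:norm} applies. The theorem therefore describes the whole range of depths.

\subsection{The Shape of the Curve}

We call a function U-shaped if it decreases strictly up to some $t^*\in(0,\infty)$ and increases strictly afterwards.

\begin{theorem}\label{thm:shape}
Let $\mu$ be supported on $[0,\frac12]\cup\{\infty\}$, with $\cS=\mu([0,\frac12])>0$. Put $\bar\sigma^2=\sigma^2+\mu(\{\infty\})$. Then $\cR_\mu$ is strictly convex on $[0,\infty)$, and
\[
\cR_\mu'(0)=\tfrac12(\bar\sigma^2-3\cS),\qquad\lim_{t\to\infty}\cR_\mu(t)/t=\bar\sigma^2 .
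\]
It is U-shaped if and only if $0<\bar\sigma^2<3\cS$. For a smooth target with $\sigma>0$ and $\cS/\sigma^2\to\infty$, we have $t^*\sim\frac12\log(\cS/\sigma^2)$ and $\cR_\mu(t^*)\sim\sigma^2t^*$.
\end{theorem}

\noindent\textbf{Remarks.} Suppose that the curve is U-shaped. In the setting of Theorem~\ref{thm:norm}, a sequence of depths attains the smallest limiting risk if and only if
\[
D\sim\frac{3t^*}{\pi(r^2-1)}\,\frac pn .
\]
In the setting of Theorem~\ref{thm:flow}, the same formula gives the best $N$ among effective depths of order $p/n$. For residual networks $N=\frac12\log D$, so the U is stretched over exponentially large depths. Label noise is not needed for the U shape, since high-frequency parts of the target play the same role. Finally, larger filters increase $t$ just as added layers do. This agrees qualitatively with the kernel size experiment in \cite{NRU}.

\section{Discussion}

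We have shown, in two settings, that trained CNNs have an explicit risk curve in depth, and that it is U-shaped for sufficiently strong low-frequency targets in the presence of noise. The cause is that training converts depth into diffusion.

Our networks learn their filters, but they act linearly on their inputs. In Theorem~\ref{thm:flow} only one channel direction is used, and in both theorems the limiting risk is independent of the width. The results therefore do not explain the benefit of width, and they do not cover ReLUs that switch during training. Random initialization, zero padding, downsampling and normalization also remain open, as do the endpoints $t\in\{0,\infty\}$ for gradient flow.

\appendix
\section{Proofs}\label{app}

\subsection{Notation and Preliminary Lemmas}

Put $q=r^2$ and $\gamma=(r^2-1)/12$. In Theorem~\ref{thm:norm} we set $N=D$. In both settings $t_n:=4\pi\gamma Nn/p\to t$. The letters $c,C$ denote positive constants independent of $n$. We use Gaussian concentration, the Gaussian Poincar\'e inequality and the Efron--Stein inequality \cite{BLM}.

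A \emph{convolution matrix} $K$ is a real matrix that commutes with all shifts, and $\hat K(\omega)$ is its symbol. Let $S_k=B_k^T$, with symbol $e^{ik\cdot\omega}$. Define $A=\frac1q\sum_{k\in\mathcal K}S_k$ and $\nabla_\ell=\sum_{k\in\mathcal K}k_\ell S_k$ for $\ell=1,2$. Define $H$, $F$ and a norm by
\[
\hat H=e^{-\gamma N|\omega|^2/2}=e^{-t_nE(\omega)/2},\qquad\hat F=e^{-c_0N|\omega|^2},\qquad\|K\|_*=\max_\omega|\hat K|/\hat F,
\]
where $c_0>0$ is small and depends only on $r$. Let $\Pi_E$ project onto the frequencies with $E(\omega)\le E$. Its rank is $(1+o(1))En$.

Let $\be=\mathbf 1_p/\sqrt p$ and $\bar u=\mathbf 1_n/\sqrt n$. Put $\xi=(I-\be\be^T)x$ under (A), and $\xi=x$ in Theorem~\ref{thm:norm}. In both cases $\xi$ is centered. Let $Z$ have rows $\xi_i^T/\sqrt n$, and put
\[
Y=(y_i)_i/\sqrt n,\qquad Y^\circ=(\xi_i^T\beta+\varepsilon_i)_i/\sqrt n,\qquad G=ZH^2Z^T,\qquad Q_\ell=\sqrt N\,Z\nabla_\ell H^2Z^T.
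\]
Under (A) we have $\be^T\beta=y_0/(m\sqrt p)$, so the zero frequency does not contribute to $\mu$. Thus $\|Y^\circ\|^2\to\sigma^2+\mu([0,\infty])>0$ in probability in both settings.

\begin{lemma}\label{lem:conc}
Let $K$ be deterministic with $\|K\|\le1$, and put $m_K^2=\tr(K^T\mathrm{Cov}(\xi)K)/n$. For $s\ge C$, with probability at least $1-2e^{-cns^2}$,
\[
\|ZKK^TZ^T-m_K^2I\|\le2s(2m_K+s).
\]
In particular, $\|Z\|\le C\sqrt{p/n}$ with probability tending to one. If $0<t<\infty$, then $\|ZF\|$ has bounded moments. Moreover, with probability tending to one, $cI\preceq G\preceq CI$ and $\|ZK\|\le C\|K\|_*$ for all convolution matrices $K$.
\end{lemma}
\begin{proof}
For a unit vector $a$, the quantity $\|K^TZ^Ta\|$ has second moment $m_K^2$. It is a $C/\sqrt n$-Lipschitz function of the Gaussian vectors that generate the sample. Concentration and a union bound over a $\frac14$-net with $9^n$ points give the first claim. Apply it to $K=I$, and to $K=F$, for which $m_F^2\le C(1+p/N)/n\le C$. Note that $\|ZK\|\le\|ZF\|\|K\|_*$. Finally take $K=\Pi_E$ with $E$ a large constant. This gives $Z\Pi_EZ^T\succeq I$, and hence $G\succeq e^{-t_nE}I$.
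\end{proof}

\begin{lemma}\label{lem:sym}
Assume (A) and $0<t<\infty$. For fixed $i,j\ge0$ and $a,a'\in\{\bar u,Y^\circ\}$, we have $a^TG^iQ_\ell G^ja'\to0$ and $\bar u^TG^jY^\circ\to0$ in probability.
\end{lemma}
\begin{proof}
Both $H^2$ and $\sqrt N\nabla_\ell H^2$ have the form $FKF$ with $\|K\|\le C$. So each quantity is a polynomial in $ZF$ and $Y^\circ$, and its gradient in the underlying Gaussian variables has norm at most $Cn^{-1/2}(1+\|ZF\|+\|Y^\circ\|)^C$. By the Poincar\'e inequality, its variance is $O(1/n)$. It remains to show that the means are zero.

Let $P=G^iQ_\ell G^j$, and let $J$ be the reflection. Replacing $Z$ by $ZS_k$ preserves its law and fixes $G$ and $P$. Replacing $Z$ by $ZJ$ preserves its law, fixes $G$ and negates $P$. Hence $\E P=0$. The rows of $\E[PZ]$, $\E[P^TZ]$ and $\E[G^jZ]$ are shift invariant and orthogonal to $\be$, so they vanish. Finally, $K=\E[Z^TPZ]$ is a convolution matrix with $JKJ=-K$. Every convolution matrix satisfies $JKJ=K^T$, so $\beta^TK\beta=0$. Since the noise is independent and centered, all the means vanish.
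\end{proof}

The next lemma is a local central limit theorem. For a filter $\theta\in\mathbb R^{\mathcal K}$ and $\alpha\in[0,1]$, write
\begin{equation}\label{eq:decomp}
\theta_k=\alpha\mathbf 1\{k=0\}+\frac bq+\zeta_k,\quad\sum_k\zeta_k=0,\quad a=\alpha+b,\quad M=\frac1a\sum_k\theta_kS_k,\quad\eta=\frac{D}{\sqrt N}\sum_kk\,\zeta_k .
\end{equation}
The vector $\eta$ measures the translation produced by $M^D$, in units of its width.

\begin{lemma}\label{lem:clt}
Suppose that $N\to\infty$, $N\le2D$, $a\to1$, $Db/N\to1$ and $\|\zeta\|/b\to0$. Then for large $n$ and $j\in\{D-1,D\}$,
\[
\|M^j\|_*+\sqrt N\|(S_k-A)M^j\|_*\le C,\qquad\|M^j-H\|_*+\sqrt N\|\nabla_\ell(M^j-H)\|_*\le C|\eta|+o(1).
\]
\end{lemma}
\begin{proof}
The numbers $\pi_k=\theta_k/a$ form a probability vector with $\pi_0\ge c$ and $\pi_k\ge cN/D$. Hence
\[
1-|\hat M|^2=\sum_{k,l}\pi_k\pi_l\big(1-\cos((k-l)\cdot\omega)\big)\ge c\frac ND|\omega|^2 .
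\]
For small $c_0$, both $|\hat M|$ and $\hat H^{1/D}$ are therefore at most $e^{-4c_0N|\omega|^2/D}$. Taylor expansion gives
\[
D\,|\hat M-\hat H^{1/D}|\le C|\eta|\sqrt N|\omega|+o(1)N|\omega|^2+CN|\omega|^3 .
\]
The inequality $|x^D-y^D|\le D|x-y|\max(|x|,|y|)^{D-1}$ now yields
\[
|\hat M^D-\hat H|\le(C|\eta|+o(1))e^{-2c_0N|\omega|^2}.
\]
The same holds for $\hat M^{D-1}$, because $|1-\hat M|\le C|\omega|$. To finish, use $|\hat S_k-\hat A|+|\hat\nabla_\ell|\le C|\omega|$.
\end{proof}

\subsection{Regression with the Heat Kernel}

\begin{prop}\label{prop:heat}
Let $0<t<\infty$ and $\beta_H=H^2Z^TG^{-1}Y^\circ$. Then $\E_\xi(\xi^T(\beta_H-\beta))^2\to\cR_\mu(t)$ in probability. If $\hat\Sigma(0)=1$, then also
\[
Y^{\circ T}G^{-1}Y^\circ\to\mathcal N_\mu:=(e^t-1)\Big(\sigma^2+\int\frac{d\mu(E)}{1+(e^t-1)e^{-tE}}\Big).
\]
\end{prop}
\begin{proof}
Rescaling $H$ does not change $\beta_H$, so we may assume $\hat\Sigma(0)=1$. Let $g=(H\xi,\ \xi^T\beta+\varepsilon)\in\mathbb R^{p+1}$, with covariance $\Omega$ and sample second moment matrix $\hat\Omega$. Then $\|\Omega\|\le C$ and $\tr\Omega\le Cn$. Put $\mathcal E(w)=\sigma^2+\E_\xi(\xi^T(Hw-\beta))^2$. Fix $\lambda>0$, and for small $|s|$ define
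\[
\mathcal J(s)=\min_w\big\{\|Y^\circ-ZHw\|^2+\lambda\|w\|^2+s\,\mathcal E(w)\big\}.
\]
By the Schur complement formula, $1/(\mathcal J(s)+\lambda)$ is the last diagonal entry of $\mathsf S=(\hat\Omega+\lambda I+s\Omega)^{-1}$.

Let $\mathsf S_-$ be this inverse with the first sample removed. Put $\kappa=g_1^T\mathsf S_-g_1/n$ and $\nu_n=1/(1+\E\kappa)$. Given the other samples, $\kappa$ has variance $O(1/n)$ by the Poincar\'e inequality. Its conditional mean $\tr(\Omega\mathsf S_-)/n$ changes by $O(1/n)$ when one sample is changed. So $\mathrm{Var}\,\kappa=O(1/n)$ by Efron--Stein.

The Sherman--Morrison formula gives
\[
\mathsf Sg_1=\frac{\mathsf S_-g_1}{1+\kappa},\qquad\mathsf S_--\mathsf S=\frac{\mathsf S_-g_1g_1^T\mathsf S_-}{n(1+\kappa)}.
\]
Linear forms in $g_1$ have bounded fourth moments. The second identity therefore shows that $\|\E\mathsf S_--\E\mathsf S\|=O(1/n)$ and, by Efron--Stein, that the last diagonal entry of $\mathsf S$ has variance $O(1/n)$. The first identity shows that
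\[
\E[\mathsf S\hat\Omega]=\E[\mathsf Sg_1g_1^T]=\nu_n\E[\mathsf S]\Omega+o(1)
\]
in operator norm. With $\rho_n=\nu_n+s$, we conclude that $\|\E\mathsf S-(\lambda I+\rho_n\Omega)^{-1}\|\to0$. Hence
\[
\frac1{\nu_n}=1+\frac1n\tr\Omega(\lambda I+\rho_n\Omega)^{-1}+o(1)=1+\ell(\rho_n)+o(1),
\]
where
\[
\ell(\rho)=\int_0^\infty\frac{e^{-tE}\,dE}{\lambda+\rho e^{-tE}}=\frac{\log(1+\rho/\lambda)}{t\rho}.
\]
Here we dropped the last row and column of $\Omega$, which costs $O(1/n)$ by interlacing, and then evaluated a Riemann sum.

The map $\nu\mapsto\nu(1+\ell(\nu+s))$ is strictly increasing. So $\rho_n$ converges to the unique solution $\rho(s)$ of $(\rho-s)(1+\ell(\rho))=1$, which is smooth in $s$. Applying the Schur complement formula again and minimizing one frequency at a time, we obtain
\[
\mathcal J(s)=\min_w\{\rho_n\mathcal E(w)+\lambda\|w\|^2\}+o_P(1)\ \to\ J(\rho(s)),\qquad J(\rho)=\rho\sigma^2+\int\frac{\rho\lambda\,d\mu(E)}{\lambda+\rho e^{-tE}}.
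\]

Let $w_\lambda=HZ^T(G+\lambda I)^{-1}Y^\circ$ be the minimizer at $s=0$. We have $\mathcal J(s)\le\mathcal J(0)+s\mathcal E(w_\lambda)$ for both signs of $s$. It follows that $\mathcal E(w_\lambda)\to J'(\rho(0))\rho'(0)$. With $\chi=\rho(0)/\lambda$, direct computation gives
\[
\lambda\chi+\frac{\log(1+\chi)}t=1,\qquad\frac1{\rho'(0)}=\lambda\chi+\frac{\chi}{t(1+\chi)},\qquad J'(\rho(0))=\sigma^2+\int\frac{d\mu(E)}{(1+\chi e^{-tE})^2}.
\]
Now let $\lambda\to0$. Then $\chi\to e^t-1$ and $\rho'(0)\to t/(1-e^{-t})$. Since $G\succeq cI$, we have $\|Hw_\lambda-\beta_H\|\le C\lambda$, which proves the first claim. The second follows in the same way from $\mathcal J(0)/\lambda=Y^{\circ T}(G+\lambda I)^{-1}Y^\circ$.
\end{proof}

In the next two proofs we use countably many limits in probability. Every subsequence has a further subsequence along which they all hold almost surely. We may therefore fix data for which they hold, and argue deterministically. For vectors, $o(1)$ refers to the Euclidean norm.

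\subsection{Proof of Theorem \ref{thm:flow}}

Changing the signs of $y$ and $w$, we may assume $y_0>0$. Note that $\log p\ll N\ll n^2$ and $N\le2D$.\\

\noindent\textbf{Step 1: Reduction to one filter.} First remove the ReLUs. Consider weights of the form
\[
\theta^1_{1j;k}=v_j\theta_k,\qquad\theta^d_{ij;k}=\alpha\mathbf 1\{k=0\}(\mathbf 1\{i=j\}-v_iv_j)+v_iv_j\theta_k,\qquad w_j=v_jw .
\]
The forward and backward signals in channel $j$ are proportional to $v_j$, and all shifts commute. So the flow preserves this form, and $f(x)=x^TT^Dw$ with $T=\sum_k\theta_kS_k$.

We will show that $\theta\ge0$ and $\theta\ne0$ at all times. Then every pre-activation is strictly positive on positive inputs. The ReLU loss thus equals the linear loss near the trajectory, and the two flows coincide.

Let $X$ be the data matrix, and write $X/\sqrt n=Z+\Lambda u\be^T$ with $\|u\|=1$ and $\Lambda>0$. Then
\[
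\Lambda\sim m\sqrt p,\qquad u=\bar u+o(1),\qquad Y=y_0u+Y^\circ+o(1),\qquad\langle u,Y\rangle\to y_0 .
\]
Use the notation \eqref{eq:decomp}, and put $w_0=\be^Tw$ and $w_\perp=w-w_0\be$. The residual is $R=Y-a^D(\Lambda w_0u+ZM^Dw)$. In the training time $s$, the flow is
\begin{equation}\label{eq:flow}
\dot w=a^D\big(\Lambda\langle u,R\rangle\be+(M^D)^TZ^TR\big),\qquad
\dot\theta_k=a^{D-1}\big(\Lambda\langle u,R\rangle w_0+\langle R,ZS_kM^{D-1}w\rangle\big).
\end{equation}
The loss $\frac12\|R\|^2$ has derivative $-\|\dot w\|^2-D\|\dot\theta\|^2$. So the flow exists for all times, and $\|R\|\le\|Y\|\le C$. We also have $\langle\theta,\dot\theta\rangle=\langle w,\dot w\rangle$, which is the balancedness law of \cite{Du}. Therefore
\begin{equation}\label{eq:cons}
\|w\|^2=\|\theta\|^2-\alpha^2=\frac{(a+\alpha)b}q+2\alpha\zeta_0+\|\zeta\|^2 .
\end{equation}

\noindent\textbf{Step 2: Fitting the mean creates pooling.} Let $s_1$ be the first time at which $a^D\Lambda w_0=y_0/2$. Initially we have $a>\alpha/2$, $\|M\|^D<2$ and $\langle u,R\rangle>y_0/4$. While these three conditions hold and $s\le s_1$, equation \eqref{eq:flow} gives
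\[
\dot w_0\ge ca^D\sqrt p,\qquad\|\dot w_\perp\|\le Ca^D\sqrt{p/n}.
\]
Hence $\|w_\perp\|\le Cw_0/\sqrt n$. The second term in $\dot\theta_k$ is then at most $C/n$ times the first, which is nonnegative and independent of $k$. So $b$ increases and $\|\zeta\|\le Cb/n$. In particular $\theta\ge0$, $a\ge\alpha$ and $\|M\|=1$. Also $a^D\|ZM^Dw\|\le C/n$, so $\langle u,R\rangle\ge y_0/2-o(1)$.

The three conditions therefore persist up to $s_1$. This time is finite, because $\dot w_0\ge c\alpha^D\sqrt p$.

Put $W=\|w(s_1)\|$. At time $s_1$ we have $a^DW\asymp p^{-1/2}$, and $W^2\asymp ab$ by \eqref{eq:cons}. So the increasing function $\varphi(b)=(2D+1)\log(\alpha+b)+\log b$ is $O(\log p)$ at $b(s_1)$. For fixed $\delta\in(0,\frac14)$, let $b_\pm=(1\pm\delta)N/D$. Then
\[
\alpha+b_\pm=1+\frac{\log D}{2D}\pm\frac{\delta N}D,\qquad\text{and hence}\qquad\pm\varphi(b_\pm)\ge c\delta N-C\log p .
\]
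Since $N\gg\log p$, it follows that at time $s_1$
\begin{equation}\label{eq:s1}
Db/N\to1,\qquad a\to1,\qquad W^2\asymp N/D,\qquad\|\zeta\|\le Cb/n,\qquad|\eta|\le C\sqrt N/n\to0 .
\end{equation}

\noindent\textbf{Step 3: The residual decays.} Put $z=w/W$, $z_0=\be^Tz$, $h=a^DW$ and $\psi=h\Lambda z_0$. Change time by $d\tau=a^Dds/W$, with $\tau=0$ at $s_1$. Then
\begin{align}
R&=Y-\psi u-hZM^Dz,& z'&=\Lambda\langle u,R\rangle\be+(M^D)^TZ^TR,\label{eq:z}\\
\zeta_k'&=\frac{W^2}a\langle R,Z(S_k-A)M^{D-1}z\rangle,&\big(\tfrac12\|R\|^2\big)'&\le-h\|z'\|^2.\label{eq:zeta}
\end{align}
Fix a large $L$ and then a small $\delta$. The constants $c,C$ in this step do not depend on them. Let $\tau_*\le\infty$ be the first time at which one of the conditions
\begin{equation}\label{eq:boot}
p^{-1}<h<p,\qquad\|\zeta\|<N^{-1/4}b,\qquad\int_0^\tau\|R\|<L,\qquad|\eta|<\delta
\end{equation}
fails. All four hold at $\tau=0$. We work on $[0,\tau_*)$, and all $o(1)$ terms are uniform on this interval.

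The first condition gives $|a-a(0)|\le C(\log p)/D=o(N/D)$. So $a\to1$ and $Db/N\to1$ remain true. With the second condition, this shows that $\theta>0$, that Lemma~\ref{lem:clt} applies, and that $\|z\|=1+o(1)$ by \eqref{eq:cons}.

Put $U(\tau)=\int_0^\tau R$ and $\bar\eta(\tau)=\sup_{[0,\tau]}|\eta|$. We have $z(0)=\be+o(1)$, so integrating \eqref{eq:z} gives
\begin{equation}\label{eq:U}
z_0=z_0(0)+\Lambda\langle u,U\rangle,\qquad\|z-z_0\be-HZ^TU\|\le CL\bar\eta+o(1).
\end{equation}
Thus $\langle u,U\rangle=o(1)$ and $\|HZ^TU\|\le2$. Since $G\succeq cI$, we obtain $\|U\|\le C$.

We next bound $h$. If $z_0\ge\frac12$, then $C\ge\|Y-R\|\ge h(\Lambda/2-C)$. If $z_0<\frac12$, then \eqref{eq:U} and Lemma~\ref{lem:clt} give
\[
C\ge\langle U,Y-R\rangle=h\big(\|z\|^2-z_0z_0(0)+O(L\delta)+o(1)\big)\ge h/4 .
\]
In both cases $h\le C$, and therefore $|\psi|\le C$. For a lower bound, note that
\[
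\|R\|^2\le\|R(0)\|^2=\|Y\|^2-\tfrac34y_0^2+o(1).
\]
So $\|Y-R\|\ge c$, which forces $h\ge c/\sqrt p$.

Let $Y_\perp=Y-\langle u,Y\rangle u=Y^\circ+o(1)$. By \eqref{eq:z}, $\langle Y_\perp,R\rangle\ge c-Ch$. Integrating and using $\|U\|\le C$, we get $\int_0^\tau h\ge c\tau-C$. For small $\delta$ we also have $\|z'\|\ge\|(M^D)^TZ^TR\|\ge c\|R\|$. So \eqref{eq:zeta} yields
\begin{equation}\label{eq:decay}
\|R(\tau)\|\le Ce^{-c\tau}.
\end{equation}
We can therefore choose $L$ so that $\int_0^\tau\|R\|\le L/2$.

Finally, \eqref{eq:zeta} and Lemma~\ref{lem:clt} give $\|\zeta'\|\le CbN^{-1/2}\|R\|$. Together with \eqref{eq:s1} and \eqref{eq:decay}, this shows $\|\zeta\|\le CbN^{-1/2}$. The first three conditions in \eqref{eq:boot} thus hold with room to spare.\\

\noindent\textbf{Step 4: The filters do not drift.} From now on, constants may depend on $L$. By \eqref{eq:zeta},
\[
\eta_\ell'=\frac{DW^2}{aN}\big\langle R,\sqrt NZ\nabla_\ell M^{D-1}z\big\rangle .
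\]
The prefactor is bounded, so $|\eta'|\le Ce^{-c\tau}$. We now replace $M^{D-1}$ and $M^D$ by $H$, and $z-z_0\be$ by $HZ^TU$. Lemma~\ref{lem:clt} and \eqref{eq:U} give
\begin{align}
|\eta_\ell'|&\le C|\langle U',Q_\ell U\rangle|+C\bar\eta+o(1),\label{eq:area}\\
U'=R&=Y^\circ+(y_0-\psi)\bar u-hGU+O(\bar\eta)+o(1).\label{eq:Ueq}
\end{align}
The matrix $Q_\ell$ is antisymmetric, so \eqref{eq:area} controls the drift by an area swept out by $U$.

Treat $h$ and $\psi$ as given bounded functions of time. Let $\tilde U$ solve \eqref{eq:Ueq} without the error terms:
\[
\tilde U(\tau)=\int_0^\tau\exp\Big(-G\int_s^\tau h\Big)\big(Y^\circ+(y_0-\psi(s))\bar u\big)\,ds .
\]
Fix $\tau_1<\infty$. Since $hG\succeq0$, for $\tau<\min(\tau_1,\tau_*)$ we have
\[
\|U-\tilde U\|+\|U'-\tilde U'\|\le C_{\tau_1}\bar\eta+o(1).
\]
Both $\tilde U$ and $\tilde U'$ are series in the vectors $G^jY^\circ$ and $G^j\bar u$, with coefficients bounded by $C_{\tau_1}^{j+1}/j!$. By Lemma~\ref{lem:sym} and dominated convergence, $\langle\tilde U',Q_\ell\tilde U\rangle\to0$ uniformly on this interval.

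Hence $|\eta'|\le C_{\tau_1}\bar\eta+o(1)$ there. Gr\"onwall's inequality and \eqref{eq:s1} show that $\bar\eta(\min(\tau_1,\tau_*))\to0$. After time $\tau_1$, the vector $\eta$ moves by at most $Ce^{-c\tau_1}$. As $\tau_1$ is arbitrary, $\bar\eta(\tau_*)\to0$. No condition in \eqref{eq:boot} can fail, so $\tau_*=\infty$.\\

\noindent\textbf{Step 5: The limit.} For fixed $n$, the rate $d\tau/ds=h/W^2$ is bounded above and below. By \eqref{eq:flow} and \eqref{eq:decay}, the weights converge and $R\to0$. The limiting filter has the stated form, since $Db/N\to1$ and $\|\zeta\|/b\to0$. At the limit, \eqref{eq:Ueq} reads
\[
hGU=Y^\circ+(y_0-\psi)\bar u+o(1).
\]
Multiply by $\bar u^TG^{-1}$. We have $\bar u^TU\to0$ and $\bar u^TG^{-1}\bar u\ge c$. We also have $\bar u^TG^{-1}Y^\circ\to0$, by Lemma~\ref{lem:sym} and polynomial approximation of $1/x$ on $[c,C]$. Hence $\psi\to y_0$ and $hU=G^{-1}Y^\circ+o(1)$.

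By \eqref{eq:U}, the learned coefficient vector is $\tilde\beta=hM^Dz=\beta_H+o(1)$. Its mean prediction is $m\sqrt p\,\be^T\tilde\beta=m\sqrt p\,\psi/\Lambda\to y_0$. Therefore
\[
\cR(f)=(m\sqrt p\,\be^T\tilde\beta-y_0)^2+(\tilde\beta-\beta)^T\Sigma(\tilde\beta-\beta)\to\cR_\mu(t)
\]
by Proposition~\ref{prop:heat}. \qed

\subsection{Proof of Theorem \ref{thm:norm}}

Here $Y=Y^\circ$. We use two classical facts about Wishart matrices \cite{Bai}. For fixed $E>1$, in probability,
\begin{equation}\label{eq:wishart}
\lambda_{\min}(Z\Pi_EZ^T)\to(\sqrt E-1)^2,\qquad\tfrac1n\tr(Z\Pi_EZ^T)^{-1}\to1/(E-1).
\end{equation}

\noindent\textbf{A spectral envelope.} Minimizers exist, because the set of interpolating weights is closed and almost surely nonempty. By rescaling layers and applying the AM--GM inequality, a minimizer also minimizes the product of the layer norms. Rescale it so that every convolutional layer has squared norm $1/q$. Its readout $w$ then has the least norm among all interpolating networks normalized in this way.

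Let $f(x)=x^T\tilde\beta$, and define
\[
P(\omega)=\frac1D\sum_{d,i,j}\Big|\sum_k\theta^d_{ij;k}e^{ik\cdot\omega}\Big|^2=\sum_{k,l}\Gamma_{kl}\cos((k-l)\cdot\omega).
\]
The matrix $\Gamma$ is real and positive semi-definite with trace $1/q$, so $P\le1$ by Cauchy--Schwarz. At each frequency, bound the matrix symbol of each layer by its Frobenius norm, and apply AM--GM over the layers. Identifying $P$ with its convolution matrix, this shows that
\begin{equation}\label{eq:env}
\tilde\beta=P^{D/2}v\quad\text{for some $v$ with }\|v\|\le\|w\|.
\end{equation}
The network with one active channel and the filter $A$ in every layer has the required normalization. Comparing with it and using \eqref{eq:wishart}, we get, for every fixed $E>1$,
\begin{equation}\label{eq:comp}
\|w\|^2\le Y^T(ZA^{2D}Z^T)^{-1}Y\le C(\sqrt E-1)^{-2}e^{t_nE(1+o(1))},
\end{equation}
where $C$ does not depend on $E$.

If $t=0$, take $E$ large in \eqref{eq:comp}. Then $\|\tilde\beta\|\le\|w\|\to0$, so $\cR(f)\to\cR_\mu(0)$. From now on let $t>0$.\\

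\noindent\textbf{The layers are averaging filters, up to modulation.} Interpolation requires $\|Y\|\le\|Z\|\,\|w\|\max P^{D/2}$. So $\max P^D\ge c(n/p)e^{-3t_n}$, which gives $\max P\to1$.

Pass to a subsequence along which $\Gamma$ converges. The limiting polynomial equals $1$ at some $\omega_*$. Equality in Cauchy--Schwarz forces the range of the limiting matrix to be spanned by $(e^{ik\cdot\omega_*})_k$. As this matrix is real, $\omega_*\in\{0,\pi\}^2$. Thus $P(\omega_*+\omega)$ converges to $\hat A(\omega)^2$. It is an even trigonometric polynomial of bounded degree, and its value at $\omega=0$ is at most $1$. Hence, uniformly in $\omega$,
\begin{equation}\label{eq:P}
P(\omega_*+\omega)\le\hat A(\omega)^2+o(1)|\omega|^2\le e^{-c|\omega|^2}.
\end{equation}

Now multiply pixel $j$ by the sign $e^{ij\cdot\omega_*}$ in $x$, $\beta$ and $\tilde\beta$. This preserves the law of $Z$, the labels and the risk, and it moves $\omega_*$ to $0$. If $\omega_*\ne0$, it replaces $\mu$ by $\mu'=\mu([0,\infty])\delta_\infty$. Otherwise put $\mu'=\mu$. There are only four sign patterns, so we may assume that our probabilistic limits hold for each of them.\\

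\noindent\textbf{The case $0<t<\infty$.} In the original coordinates, Lemmas~\ref{lem:conc} and \ref{lem:clt} (with $\alpha=0$ and $M=A$) give $ZA^{2D}Z^T=G+o(1)$ in operator norm. So \eqref{eq:comp} and Proposition~\ref{prop:heat} give $\|w\|^2\le\mathcal N_\mu+o(1)$.

In the new coordinates, \eqref{eq:P} implies $P^{D/2}\le\hat H+o(1)\hat F$. To see this, use Taylor expansion where $D|\omega|^2$ is bounded, and the last bound in \eqref{eq:P} elsewhere. By \eqref{eq:env}, we can then write $\tilde\beta=Hv_1+Fv_2$ with $\|v_1\|\le\|w\|$ and $\|v_2\|\to0$. In particular, $ZHv_1=Y+o(1)$.

Let $v^\circ=HZ^TG^{-1}Y$. Then $\langle v_1,v^\circ\rangle=\|v^\circ\|^2+o(1)$, and $\|v^\circ\|^2\to\mathcal N_{\mu'}$. Therefore
\[
0\le\|v_1-v^\circ\|^2\le\mathcal N_\mu-\mathcal N_{\mu'}+o(1).
\]
If $\omega_*\ne0$, then $\mathcal N_{\mu'}>\mathcal N_\mu$, which is impossible. So $\omega_*=0$ and $\tilde\beta=\beta_H+o(1)$. Proposition~\ref{prop:heat} completes this case.\\

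\noindent\textbf{The case $t=\infty$.} Fix $\delta\in(0,1)$, and put $\Pi=\Pi_{1+2\delta}$. By \eqref{eq:P}, we have $P^D\le e^{-t_nE(\omega)(1-o(1))}$ where $E(\omega)$ is bounded, and $P^D\le e^{-ct_nE(\omega)}$ everywhere. Combining this with \eqref{eq:comp} at $E=1+\delta$, we get
\[
\|w\|P(\omega)^{D/2}\le o(1)\,e^{-E(\omega)}\qquad\text{whenever }E(\omega)>1+2\delta .
\]
Apply Lemma~\ref{lem:conc} to the symbol $e^{-E(\omega)}$. With \eqref{eq:env}, it gives $Z(I-\Pi)\tilde\beta=o(1)$, and hence $Z\Pi\tilde\beta=Y+o(1)$. So
\[
\|\tilde\beta\|^2\ge Y^T(Z\Pi Z^T)^{-1}Y-o(1)\ge\frac{\sigma^2}{2\delta}-o(1).
\]
The last step uses \eqref{eq:wishart} and the independence of the noise from $Z$. Since $\delta$ is arbitrary, $\cR(f)=\|\tilde\beta-\beta\|^2\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:shape}}

Let $V(t)=t/(1-e^{-t})=\frac t2+\frac t2\coth\frac t2$. This function is strictly convex. Its logarithmic derivative $g(t)=\frac1t-\frac1{e^t-1}$ decreases from $\frac12$ to $0$. We have
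\[
\cR_\mu=\bar\sigma^2V-\sigma^2+\int_{[0,1/2]}\frac V{k^2}\,d\mu(E),\qquad k=1+e^{\kappa t}-e^{-Et},\quad\kappa=1-E\ge\tfrac12 .
\]
We show that $V/k^2$ is strictly convex in $t$ for each $E\in[0,\frac12]$. Put $\chi=k'/k>0$. Since $k''\le\kappa k'$,
\[
\frac{(V/k^2)''}{V/k^2}=\frac{V''}V-4g\chi+6\chi^2-\frac{2k''}k>2\chi\,(3\chi-\kappa-2g).
\]
It therefore suffices to prove $3\chi-\kappa\ge2g$. We use the identity $\chi=\kappa+(e^{-Et}-\kappa)/k$.

If $e^{-Et}\ge\kappa$, then $3\chi-\kappa\ge2\kappa\ge1\ge2g$. This case includes all $t\le1$. Otherwise $t>1$, and $k\ge e^{\kappa t}$ gives
\[
3\chi-\kappa\ge\kappa(2-3e^{-\kappa t})+3e^{-t}\ge1-\tfrac32e^{-t/2}+3e^{-t}.
\]
The second inequality holds because the middle expression increases in $\kappa$ when $\kappa t\ge\frac12$. For $t\le\log4$, the right side is at least $1\ge2g$. For $t\ge\log4$, it is at least $\frac{13}{16}$, while $2g(t)\le2g(\log4)<0.78$. This proves convexity.

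The value of $\cR_\mu'(0)$ follows from $V(0)=k(0)=k'(0)=1$ and $V'(0)=\frac12$. The slope at infinity follows from $V\sim t$ and $V/k^2\le Ve^{-t}\to0$. If $\bar\sigma=0$, then $\cR_\mu$ is convex and tends to zero, so it is decreasing. If $\bar\sigma>0$, it tends to infinity, so it is U-shaped exactly when $\cR_\mu'(0)<0$.

For a smooth target, the equation $\cR_\mu'(t^*)=0$ reads $\cS/\sigma^2=e^{2t^*}g/(2-g)$ with $g=g(t^*)$. It also gives $\cR_\mu(t^*)=\sigma^2\big(2V(t^*)/(2-g)-1\big)$. Since $g(t)\sim1/t$, the stated asymptotics follow. \qed

\end{document}
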